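\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, latexsym, amsthm, amsfonts, amssymb}
\usepackage{natbib}

\bibpunct{[}{]}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]

\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Minimax rates for a L\'evy density under a Fourier integrability condition and a moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process with bounded drift, bounded jump intensity and volatility at most $\Sigma$ is observed at times $1,\ldots,n.$ Its jump size density $f$ satisfies $\int|t|^{\beta}|\phi_f(t)|dt\leq L$ and $\int x^2f(x)dx\leq K,$ where $L$ and $K$ are such that both inequalities can hold strictly. We show that the minimax mean integrated square error for the L\'evy density is of order
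\begin{equation*}
(\Sigma^2/\log n)^{5\beta/6}+n^{-(2\beta+1)/(2\beta+2)},
\end{equation*}
uniformly over bounded $\Sigma\geq0.$ Hence the rate $(\log n)^{-\beta},$ which Gugushvili obtained on a symmetric Sobolev subclass, cannot be extended to the whole class. The exponent $5\beta/6$ is set by the moment condition. For $\Sigma=0,$ spectral cut-off with a nonrandom bandwidth misses the minimax rate by a power of $n.$ More generally, we find the order of the minimax risk, logarithmic factors included, under a moment bound of any order $p\geq2$ and for every $L_q$ loss with $1\leq q<\infty.$
\end{abstract}

\section{Introduction}

A L\'evy process of finite jump activity is the sum of a linear drift, a Brownian motion and an independent compound Poisson process. Processes of this kind are basic models in finance and insurance. If the L\'evy measure has a density $\rho$ and the process is recorded at integer times, then its increments $X_1,\ldots,X_n$ are i.i.d.\ with characteristic function
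\begin{equation}
\label{lk}
\phi_{\theta}(t)=e^{\Psi_\theta(t)},\qquad \Psi_\theta(t)=i\gamma t-\frac{\sigma^2t^2}{2}+\int(e^{itx}-1)\rho(x)dx.
\end{equation}
Here $\theta=(\gamma,\sigma^2,\rho)$ is the characteristic triplet. We write $\lambda=\int\rho$ for the jump intensity and $f=\rho/\lambda$ for the jump size density.

Nonparametric inference from such low frequency data is well developed. \cite{reiss} estimate the L\'evy measure by a minimum distance method, and \cite{belomestny} give minimax rates for the triplet over classes defined by bounds on derivatives. For $\sigma=0$ the problem is known as decompounding, see \cite{vanes}, and see \cite{duval} and \cite{coca} for Sobolev and Besov classes. For smoothness $\beta$ in the Sobolev sense, the familiar rates for the mean integrated square error (MISE) are $(\log n)^{-\beta}$ with a Brownian component and $n^{-2\beta/(2\beta+1)}$ without one.

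Our starting point is \cite{gug09}, where $\sigma\leq\Sigma,$ $|\gamma|\leq\Gamma$ and the L\'evy density belongs to the class $W$ given by
\begin{equation}
\label{classW}
\int|t|^{\beta}|\phi_f(t)|dt\leq L,\qquad \int x^2f(x)dx\leq K,\qquad 0<\lambda\leq\Lambda.
\end{equation}
The moment bound is introduced there as a technical device. The risk bounds of that paper for $\sigma^2$ and $\lambda$ hold on all of $W.$ Its main result, the MISE bound $(\log n)^{-\beta}$ for $\rho,$ also assumes symmetry and the Sobolev condition $\int|t|^{2\beta}|\phi_f(t)|^2dt\leq C.$ Its two lower bounds, of the familiar orders above, are stated under the Sobolev condition alone. \cite{gug12} later obtained the rate $(\log n)^{-\beta}$ for the mean square error at a point $x\neq0$ on a smaller class, with a matching lower bound when the moment condition is disregarded.

These results suggest that $W$ behaves like a Sobolev ball of order $\beta.$ We show that it does not. Provided that the first two inequalities in \eqref{classW} can hold strictly,
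\begin{equation}
\label{headline}
\inf_{\tilde\rho_n}\ \sup_{|\gamma|\leq\Gamma,\ \sigma\leq\Sigma,\ \rho\in W}\operatorname{MISE}[\tilde\rho_n]\asymp\Bigl(\frac{\Sigma^2}{\log n}\Bigr)^{5\beta/6}+n^{-(2\beta+1)/(2\beta+2)},
\end{equation}
uniformly over $\Sigma$ in a bounded interval $[0,\Sigma_0].$ For fixed $\Sigma>0$ the class $W$ is therefore harder than the Sobolev ball, and no estimator allows the Sobolev condition to be dropped from the result of \cite{gug09}. The moment bound determines the rate: a moment of order $p>0$ in place of the second gives the exponent $\beta(2p+1)/(2p+2).$ For $\Sigma=0$ the comparison is reversed and $W$ is easier than the Sobolev ball, although spectral cut-off with a nonrandom bandwidth cannot beat $n^{-5\beta/(5\beta+3)}.$ We prove the analogue of \eqref{headline} for all $p\geq2$ and all $L_q$ losses with $1\leq q<\infty.$ Its polynomial term has an elbow at $q=4\beta+4.$

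Several ingredients have precedents. Perturbations at frequencies suppressed by Gaussian noise are standard in deconvolution, see \cite{fan}. The influence of tails on $L_q$ rates in direct density estimation was studied by \cite{juditsky} and \cite{goldenshluger}. For squared error in the Gaussian sequence model, the rates over weighted $\ell_1$ bodies and the failure of linear estimators are known from \cite{dlm} and \cite{dj}. Our polynomial rates are those of \cite{djkp} for the Besov space $B^{\beta+1/2}_{2,1},$ and we use their hypotheses for the corresponding lower bound. Their upper bounds do not apply, because $W$ is unbounded in every Besov space of smoothness greater than $\beta.$ For $2<q<\infty$ we know of no earlier matching upper bound over such a class, even for direct observations.

Section \ref{upper} describes the estimators and their risk bounds. Section \ref{lower} contains the lower bounds, and Section \ref{proofs} contains the proofs.

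\section{Estimation of $\rho$}
\label{upper}

For a finite signed measure $\mu$ we write $\phi_\mu(t)=\int e^{itx}\mu(dx).$ Integrable functions are identified with measures, and $\|\cdot\|_q$ is the norm of $L_q(\mathbb{R}).$ The empirical measure of $X_1,\ldots,X_n$ is $P_n,$ and $\phi_{emp}$ is its Fourier transform.

\begin{cnd}
\label{cndrho}
For given positive numbers $\beta,p,L,K$ and $\Lambda,$ the L\'evy density is $\rho=\lambda f,$ where $0<\lambda\leq\Lambda$ and $f$ is a probability density with
\begin{equation*}
\int|t|^{\beta}|\phi_f(t)|dt\leq L,\qquad\int|x|^pf(x)dx\leq K.
\end{equation*}
\end{cnd}

For $p=2$ this is the class $W.$ The condition bounds $\|\rho\|_1$ and $\|\rho\|_\infty,$ and hence every $\|\rho\|_q.$

\begin{cnd}
\label{cndsigma}
We have $|\gamma|\leq\Gamma$ and $0\leq\sigma\leq\Sigma.$ The known bound $\Sigma$ may depend on $n,$ but lies in a fixed interval $[0,\Sigma_0].$
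\end{cnd}

Let $\cT(\Sigma)$ be the set of triplets satisfying both conditions. The symbols $\lesssim,$ $\gtrsim$ and $\asymp$ denote bounds that hold for all large $n.$ The implied constants and the threshold for $n$ may depend on $\beta,p,q,L,K,\Lambda,\Gamma$ and $\Sigma_0,$ but not on $\Sigma$ unless it is declared fixed. Put
\begin{equation*}
\kappa_q=\beta\Bigl(1-\frac{1}{q(p+1)}\Bigr),\qquad s=\frac{2\beta+1}{4\beta+4},
\end{equation*}
and
\begin{equation*}
r_{n,q}=
\begin{cases}
n^{-s}, & 1\leq q<4\beta+4,\\
(n^{-1}\log n)^{(\beta+1/q)/(2\beta+1)}, & 4\beta+4\leq q<\infty.
\end{cases}
\end{equation*}
For large $n,$ the rate $r_{n,q}$ is the larger of these two expressions.

Suppose first that $\Sigma>0.$ With
\begin{equation*}
\eta=\frac{1}{12(\beta+1)},\qquad\tau=\frac{1}{\Sigma}\sqrt{\frac{\eta\log n}{2}},
\end{equation*}
consider the set of triplets that fit the data up to frequency $2\tau,$
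\begin{equation*}
\cC_n=\Bigl\{\theta'\in\cT(\Sigma):\ \sup_{|t|\leq2\tau}|\phi_{emp}(t)-\phi_{\theta'}(t)|<n^{\eta-1/2}\Bigr\}.
\end{equation*}
Our estimators are L\'evy densities of members of $\cC_n,$ and are set to zero if $\cC_n$ is empty. For fixed $\Sigma$ any member will do.

\begin{thm}
\label{thm-fixed}
Let $p>0,$ $1\leq q\leq\infty,$ and let $\Sigma>0$ be fixed. If $\hat\rho_n$ is the L\'evy density of a measurably chosen member of $\cC_n,$ then
\begin{equation*}
\sup_{\cT(\Sigma)}\ex\|\hat\rho_n-\rho\|_q^2\lesssim(\log n)^{-\kappa_q}.
\end{equation*}
\end{thm}

For small $\Sigma$ the choice needs more care. In the spirit of \cite{nemirovski}, we minimise a seminorm of the residual which is weak enough to be bounded on the noise and strong enough to control the loss. Write
\begin{equation*}
\|g\|_*=\int(1+x^2)|g(x)|dx+\int(1+|t|)^{\beta}|\phi_g(t)|dt.
\end{equation*}

\begin{thm}
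\label{thm-norm}
Let $1\leq q<\infty.$ For all large $n$ there is a seminorm $\cN$ on the finite signed measures, depending only on $n,\beta$ and $q$ and continuous in total variation, with the following properties.
\begin{enumerate}
\item[(i)] Let $(w_i,Y_i),$ $i\leq n,$ be i.i.d.\ in $[0,1]\times\mathbb{R},$ and let $U_n=n^{-1}\sum_iw_i\delta_{Y_i}.$ Suppose that $\ex U_n$ has a density bounded by a function $u$ with $\|u\|_*\lesssim1.$ Then $\ex[\cN(U_n-\ex U_n)^2]\lesssim1.$
\item[(ii)] Every real function $g$ with $\|g\|_*<\infty$ satisfies
\begin{equation*}
\|g\|_q\lesssim r_{n,q}\bigl(\|g\|_*+\cN(g)\bigr).
\end{equation*}
\end{enumerate}
\end{thm}

This theorem does not involve L\'evy processes. With $w_i=1$ it gives the rate $r_{n,q}$ for ordinary density estimation over a ball of $\|\cdot\|_*.$ Interpolation between the $L_2$ and $L_\infty$ rates is too crude to prove it, so we bound the level sets of $g$ directly. We sample points from a level set, discard the small values of their empirical characteristic function, and use what remains as a test function. The sampling step is a variant of Maurey's empirical method, see \cite{barron}, and the counting of good samples resembles an argument of \cite{croot}.

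We now define the second estimator. If $\Sigma<r_{n,q}^{1/\kappa_q}\sqrt{\log n},$ first replace $\Sigma$ by this number. This enlarges the class and does not change the order of the bound in Theorem \ref{thm-upper}. Thus we may assume
\begin{equation}
\label{wlog}
r_{n,q}\lesssim\tau^{-\kappa_q}.
\end{equation}
Let $u_\theta$ be the subprobability density of an increment that contains at least one jump, so that
\begin{equation}
\label{utheta}
\phi_{u_\theta}(t)=E_\theta(t)\bigl(e^{\phi_\rho(t)}-1\bigr),\qquad E_\theta(t)=e^{i\gamma t-\sigma^2t^2/2-\lambda}.
\end{equation}
The increments without jumps cluster around $\gamma,$ and we cut this cluster out. Fix a smooth even function $\psi,$ nonincreasing on $[0,\infty),$ with $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $[-2,2].$ Let $l=\lceil\beta\rceil+2$ and $\delta=\max\{\Sigma\log n,\,n^{-1/(2\beta+1)}\}.$ For $j\in\mathbb{Z}$ and $1\leq i\leq l$ put
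\begin{equation*}
\zeta_j(x)=\psi\Bigl(\frac{x-j\delta}{3\delta}\Bigr),\qquad B_{j,i}=[(j+3+i)\delta,(j+4+i)\delta].
\end{equation*}
For a triplet $\theta'$ with drift $\gamma'$ define
\begin{equation*}
D(\theta')=\max_{j:\,|\gamma'-j\delta|\leq2\delta}\Bigl\{\cN\bigl((1-\zeta_j)(P_n-u_{\theta'})\bigr)+\delta^{-\beta-1}\sum_{i=1}^{l}|(P_n-u_{\theta'})(B_{j,i})|\Bigr\}.
\end{equation*}
Choose $\hat\theta\in\cC_n$ with $D(\hat\theta)\leq\inf_{\cC_n}D+1,$ and let $\hat\rho_n$ be its L\'evy density. In the separable metric $|\gamma-\gamma'|+|\sigma-\sigma'|+\|\rho-\rho'\|_1$ the set $\cC_n$ is open and $D$ is upper semicontinuous. A measurable choice is therefore the first suitable term of a fixed dense sequence.

\begin{thm}
\label{thm-upper}
Let $p\geq2$ and $1\leq q<\infty.$ Uniformly in $\Sigma\in[0,\Sigma_0],$ the estimator just defined satisfies
\begin{equation*}
\sup_{\cT(\Sigma)}\ex\|\hat\rho_n-\rho\|_q^2\lesssim\Bigl(\frac{\Sigma^2}{\log n}\Bigr)^{\kappa_q}+r_{n,q}^2.
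\end{equation*}
\end{thm}

Neither symmetry nor a Sobolev condition is required. The estimators use the constants of the class, and we make no claim that they are easy to compute. Their purpose is to show that the bounds of the next section are sharp.

\section{Lower bounds for estimation of $\rho$}
\label{lower}

By the uncertainty principle the class is empty when $K$ and $L$ are both small, so a lower bound needs an assumption on these constants.

\begin{cnd}
\label{cndslack}
There is a probability density $f_0$ with $\int|t|^{\beta}|\phi_{f_0}(t)|dt<L$ and $\int|x|^pf_0(x)dx<K.$
\end{cnd}

For any given $K,$ a normal density shows that this holds for all large $L.$ Infima below are over all estimators based on $X_1,\ldots,X_n.$

\begin{thm}
\label{thm-log}
Let $p>0$ and $1\leq q\leq\infty,$ and assume Condition \ref{cndslack}. Uniformly in $\Sigma\in(0,\Sigma_0],$
\begin{equation*}
\inf_{\tilde\rho_n}\sup_{\cT(\Sigma)}\ex\|\tilde\rho_n-\rho\|_q^2\gtrsim\Bigl(\frac{\Sigma^2}{\log n}\Bigr)^{\kappa_q}.
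\end{equation*}
The bound remains true if $\rho$ is required to be symmetric and the values of $\gamma,\sigma$ and $\lambda$ are revealed.
\end{thm}

The exponent has a simple explanation. An oscillation of frequency $\omega\asymp\sqrt{\log n}/\Sigma$ is hidden by the Brownian component. The Fourier condition limits its height to $\omega^{-\beta}$ but, unlike a Sobolev condition, does not limit its length $R.$ Only positivity of $\rho$ and the moment bound do so, through $\omega^{-\beta}R^{p+1}\lesssim1.$ The resulting $L_q$ norm is $\omega^{-\beta}R^{1/q}=\omega^{-\kappa_q}.$

\begin{thm}
\label{thm-poly}
Let $p>0$ and $1\leq q<\infty,$ and assume Condition \ref{cndslack}. Uniformly in $\Sigma\in[0,\Sigma_0],$
\begin{equation*}
\inf_{\tilde\rho_n}\sup_{\cT(\Sigma)}\ex\|\tilde\rho_n-\rho\|_q^2\gtrsim r_{n,q}^2.
\end{equation*}
\end{thm}

Under Condition \ref{cndslack}, for $p\geq2$ and $1\leq q<\infty,$ Theorems \ref{thm-upper}, \ref{thm-log} and \ref{thm-poly} together give
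\begin{equation*}
\inf_{\tilde\rho_n}\sup_{\cT(\Sigma)}\ex\|\tilde\rho_n-\rho\|_q^2\asymp\Bigl(\frac{\Sigma^2}{\log n}\Bigr)^{\kappa_q}+r_{n,q}^2,\qquad0\leq\Sigma\leq\Sigma_0.
\end{equation*}
The case $p=q=2$ is \eqref{headline}. In that case the Brownian component leaves the rate unaffected exactly when $\Sigma^2\lesssim n^{-3(2\beta+1)/(5\beta(\beta+1))}\log n.$ For fixed $\Sigma>0,$ Theorems \ref{thm-fixed} and \ref{thm-log} also settle the cases $0<p<2$ and $q=\infty.$

Our last result concerns spectral cut-off. It covers the estimator in Section 3 of \cite{gug09}, with any nonrandom bandwidth and any preliminary estimators of $\gamma,\sigma^2$ and $\lambda.$

\begin{thm}
\label{thm-cut}
Let $p>0,$ assume Condition \ref{cndslack}, and let $h_n>0$ be nonrandom. Suppose that $\phi_{\tilde\rho_n}$ vanishes outside $[-1/h_n,1/h_n],$ and that on this interval its real part is the sum of $\log|\phi_{emp}|$ and a data-dependent polynomial of degree at most two. The logarithm may be truncated at levels $\pm M_n$ with $M_n\to\infty.$ Then, for all $n$ beyond a threshold that may depend on these sequences,
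\begin{equation*}
\sup_{\cT(0)}\operatorname{MISE}[\tilde\rho_n]\gtrsim n^{-2\kappa_2/(2\kappa_2+1)}.
\end{equation*}
\end{thm}

For $p=2$ the cut-off exponent, the Sobolev exponent and the minimax exponent over $W$ are strictly ordered:
\begin{equation*}
\frac{5\beta}{5\beta+3}<\frac{2\beta}{2\beta+1}<\frac{2\beta+1}{2\beta+2}.
\end{equation*}

\section{Proofs}
\label{proofs}

Let $\|g\|_A=(2\pi)^{-1}\|\phi_g\|_1,$ so that $\|g\|_\infty\leq\|g\|_A.$ Let $k_T$ be the Schwartz function with $\phi_{k_T}(t)=\psi(t/T).$ By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}
\label{carlson}
\|g\|_1\lesssim R^{1/2}\|\phi_g\|_2+R^{-1/2}\|\phi_g'\|_2\qquad\text{for every }R>0.
\end{equation}
We also use two standard moment bounds for the mean $\bar V$ of $n$ i.i.d.\ centred variables $V_i,$ see \cite{blm}. For $z\geq2,$
\begin{align}
\label{bernstein}
(\ex|\bar V|^z)^{1/z}&\leq C\Bigl(\sqrt{z\ex|V_1|^2/n}+z\operatorname*{ess\,sup}|V_1|/n\Bigr),\\
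\label{rosenthal}
\ex|\bar V|^z&\leq C_z\bigl((\ex|V_1|^2/n)^{z/2}+n^{1-z}\ex|V_1|^z\bigr).
\end{align}
The first follows from Bernstein's inequality and has an absolute constant $C.$ The second is Rosenthal's inequality. We begin with two lemmas.

\begin{lem}
\label{lem-moment}
Let $1\leq q\leq\nu\leq\infty$ and $T\geq1.$ If $\int|x|^p|g(x)|dx\lesssim1$ and $\|g\|_\nu\lesssim T^{-\kappa_\nu},$ then $\|g\|_q\lesssim T^{-\kappa_q}.$
\end{lem}
\begin{proof}
Put $R=T^{\beta/(p+1)},$ so that $T^{-\kappa_q}=R^{1/q-p-1}$ for every $q.$ On $[-R,R]$ apply H\"older's inequality. Outside this interval the $L_1$ norm of $g$ is $\lesssim R^{-p}=T^{-\kappa_1},$ and we interpolate between $L_1$ and $L_\nu.$
\end{proof}

\begin{lem}
\label{lem-fourier}
Let $p>0,$ and let $\tau$ be bounded by a fixed power of $n.$ Then $\pr_\theta(\theta\notin\cC_n)\lesssim n^{-1}$ uniformly over $\cT(\Sigma).$ If $\theta,\theta'\in\cC_n$ and $\Delta=\rho-\rho',$ then for $1\leq T\leq\tau$
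\begin{equation}
\label{par}
|\lambda-\lambda'|+T|\gamma-\gamma'|+T^2|\sigma^2-\sigma'^2|+\sup_{|t|\leq2T}|\phi_\Delta(t)|\lesssim n^{2\eta-1/2}+T^{-\beta-1}.
\end{equation}
Moreover,
\begin{equation}
\label{crude}
\|\Delta\|_q\lesssim\min\{\tau,n^\eta\}^{-\kappa_q},\qquad1\leq q\leq\infty.
\end{equation}
\end{lem}
\begin{proof}
Let $p'=\min\{p,1\}.$ We have $\ex|X_1|^{p'}\lesssim1,$ so $n^{-1}\sum_i|X_i|^{p'}\leq n$ with probability $1-O(n^{-1}).$ On this event $\phi_{emp}-\phi_\theta$ is H\"older continuous of order $p'$ with constant $O(n).$ Hoeffding's inequality and a union bound over a grid of mesh $n^{-2/p'}$ in $[-2\tau,2\tau]$ give the first claim.

On $[-2\tau,2\tau]$ we have $|\phi_\theta|\geq e^{-2\Lambda}n^{-\eta},$ and hence $|e^{\Psi_{\theta'}-\Psi_\theta}-1|\lesssim n^{2\eta-1/2}.$ The exponent is continuous and vanishes at zero, so $|\Psi_\theta-\Psi_{\theta'}|\lesssim n^{2\eta-1/2}$ there. By \eqref{lk}, $\Psi_\theta-\Psi_{\theta'}=Q+\phi_\Delta$ with
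\begin{equation*}
Q(t)=-(\lambda-\lambda')+i(\gamma-\gamma')t-(\sigma^2-\sigma'^2)t^2/2.
\end{equation*}
Since $\int_{|t|\geq T}|\phi_\Delta|\leq2\Lambda LT^{-\beta},$ the average of $|Q|$ over $[T,2T]$ is bounded by a multiple of the right-hand side of \eqref{par}. Equivalence of norms on quadratic polynomials now gives \eqref{par}.

For $T=\min\{\tau,n^\eta\}$ we have $n^{2\eta-1/2}\leq T^{-\beta-1},$ because $(\beta+3)\eta\leq1/2.$ Hence $\|\Delta\|_A\lesssim T^{-\beta},$ and Lemma \ref{lem-moment} with $\nu=\infty$ gives \eqref{crude}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fixed}]
Here $\tau\asymp\sqrt{\log n}.$ On the event $\theta\in\cC_n$ use \eqref{crude}. The complement has probability $O(n^{-1}),$ and the loss is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-norm}]
We assume $q\geq4+2\beta$ and prove (ii) both for $q$ and for the exponent $1.$ For smaller $q$ one takes the seminorm constructed for $4+2\beta$ and interpolates, since $r_{n,1}=r_{n,4+2\beta}=n^{-s}.$

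\emph{Step 1: the seminorm.} In this proof $R$ and $T$ range over $\{1,2,4,\ldots\}.$ Let $\chi_1=\psi$ and $\chi_R=\psi(\cdot/R)-\psi(2\,\cdot/R)$ for $R\geq2.$ Since $\int(1+|t|)^\beta|\phi_{\chi_R}(t)|dt\lesssim1,$ we have $\|\chi_Rg\|_*\lesssim\|g\|_*.$ Let $T_0$ be the largest power of two not exceeding $n^{1/(2\beta+2)},$ so that
\begin{equation*}
T_0/n\asymp T_0^{-2\beta-1}\asymp n^{-2s}.
\end{equation*}
We take $\cN=\cN_0+\cN_1+\cN_2,$ where $\cN_0(\mu)=n^s\|k_{T_0}*\mu\|_q.$

To define $\cN_1,$ put $\varepsilon_R=(R\sqrt n)^{-1},$ $t_R=\varepsilon_R^{-1/(\beta+1)}$ and $z_0=2+2/\beta,$ and let
\begin{align*}
M_R(\mu)&=\frac1{\varepsilon_R}\Bigl(\frac1{t_R}\int|\phi_{\chi_R\mu}(t)|^{z_0}\min\{1,t_R^2/t^2\}dt\Bigr)^{1/z_0},\\
\cN_1(\mu)&=\sum_{R\leq\sqrt n}R^{1/2-2s}M_R(\mu).
\end{align*}
The weights $R^{1/2-2s}$ are summable because $s>1/4.$

To define $\cN_2,$ call $(R,T)$ a block if $R\leq n^q$ and $T_0<T\leq n^{1/\beta}.$ Let $c=\beta/(q(2\beta+2)),$ and attach to a block the quantities
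\begin{equation*}
I=[-3R,3R],\qquad v=R^{-c},\qquad Y=RT/T_0,\qquad\ell=3+\log Y.
\end{equation*}
The choice of $c$ ensures that
\begin{equation}
\label{Av}
T^{-\beta}\lesssim v.
\end{equation}
For integers $1\leq m\leq d\leq z$ with $z\geq\ell,$ and for $\mathbf x\in I^d,$ set
\begin{gather*}
S_{\mathbf x}(t)=\frac1d\sum_{j=1}^de^{-itx_j},\qquad\tilde S_{\mathbf x}=S_{\mathbf x}1_{\{|S_{\mathbf x}|\geq m^{-1/2}\}},\qquad\cE_{\mathbf x}=\int_{-2T}^{2T}|\tilde S_{\mathbf x}(t)|^2dt,\\
h_{\mathbf x}(y)=\frac{\chi_R(y)}{2\pi}\int\tilde S_{\mathbf x}(t)\chi_T(t)e^{ity}dt,\qquad\varsigma_{\mathbf x}=\sqrt{\frac{vz\cE_{\mathbf x}}{n}}+\frac{z\sqrt m\,\cE_{\mathbf x}}{n}.
\end{gather*}
Then $\|h_{\mathbf x}\|_2^2\leq\cE_{\mathbf x}$ and $\|h_{\mathbf x}\|_\infty\leq\sqrt m\,\cE_{\mathbf x}.$ With the convention $0/0=0,$ let
\begin{equation}
\label{N2}
\cN_2(\mu)=\sup_{R,T,m,d,z}\Bigl(\frac1{|I|^d}\int_{I^d}\Bigl|\frac{1}{\varsigma_{\mathbf x}}\int h_{\mathbf x}\,d\mu\Bigr|^zd\mathbf x\Bigr)^{1/z}.
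\end{equation}
For fixed $n,$ each of the three seminorms is at most a multiple of the total variation norm.

\emph{Step 2: proof of (i).} Write $\xi=U_n-\ex U_n.$ Apply \eqref{rosenthal} to $k_{T_0}*\xi(x)$ and integrate over $x.$ By Young's inequality,
\begin{equation*}
\ex\|k_{T_0}*\xi\|_q^q\lesssim n^{-q/2}\|k_{T_0}^2*u\|_{q/2}^{q/2}+n^{1-q}\|k_{T_0}\|_q^q\lesssim(T_0/n)^{q/2}.
\end{equation*}
This handles $\cN_0.$ Since $\int\chi_R^2u\lesssim R^{-2}$ and $n^{-1}\leq\varepsilon_R,$ inequality \eqref{bernstein} gives $\ex M_R(\xi)^{z_0}\lesssim1,$ which handles $\cN_1.$

The function $u$ is bounded and H\"older continuous of order $\beta'=\min\{\beta,1\}.$ It therefore exceeds $u(x)/2$ on an interval around $x$ of length comparable to $u(x)^{1/\beta'}.$ The moment bound gives $x^2u(x)^{1+1/\beta'}\lesssim1,$ and in particular $u(x)\lesssim(1+|x|)^{-c}.$ Thus $\int h_{\mathbf x}^2u\lesssim v\cE_{\mathbf x}.$ By \eqref{bernstein} and Fubini's theorem, the $z$th power of each term in \eqref{N2}, evaluated at $\xi,$ has expectation at most $C^z$ for a constant $C.$ For a given $z$ there are $O(z^4)$ terms. Hence for $y\geq1$
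\begin{equation*}
\pr(\cN_2(\xi)>2Cy)\lesssim\sum_{z\geq3}z^4(2y)^{-z}\lesssim y^{-3},
\end{equation*}
and (i) follows.

\emph{Step 3: the $L_1$ norm.} Let $R\leq\sqrt n$ and suppose that $\|g\|_*+M_R(g)\leq1.$ Write $y=|\phi_{\chi_Rg}(t)|.$ For $|t|\leq t_R$ use $y^2\leq\varepsilon_R^2+\varepsilon_R^{2-z_0}y^{z_0}.$ For $|t|>t_R$ use $y^2\leq\vartheta y+\vartheta^{2-z_0}y^{z_0}$ with $\vartheta=\varepsilon_R|t/t_R|^\beta.$ Integration gives
\begin{equation*}
\|\chi_Rg\|_2^2\lesssim t_R\varepsilon_R^2+\varepsilon_Rt_R^{-\beta}=2\varepsilon_R^{4s}.
\end{equation*}
By homogeneity and the Cauchy--Schwarz inequality, every $g$ satisfies
\begin{equation*}
\|\chi_Rg\|_1\lesssim n^{-s}R^{1/2-2s}(\|g\|_*+M_R(g)).
\end{equation*}
Sum over $R\leq\sqrt n$ and add $\int_{|x|>\sqrt n/2}|g|\leq4\|g\|_*/n.$ This proves (ii) for the exponent $1.$

\emph{Step 4: one block.} From now on let $\|g\|_*+\cN(g)\leq1.$ For a block put
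\begin{equation*}
G=(k_T-k_{T/2})*(\chi_Rg),\qquad A=\|G\|_A,\qquad b=\sqrt{vT\ell/n}.
\end{equation*}
Then $\phi_G=\chi_T\phi_{\chi_Rg},$ so $A\lesssim T^{-\beta}\lesssim v$ by \eqref{Av}. We claim that $G=G'+G'',$ where, for every fixed $\nu>4,$
\begin{equation}
\label{block}
\|G''\|_q\lesssim Y^{-1}n^{-s},\qquad\|G'\|_\infty\lesssim\min\{A,b\},\qquad\|G'\|_\nu^\nu\lesssim T^{-1}A^2b^{\nu-2}.
\end{equation}
The primes here are labels, not derivatives.

First take $m=d=1$ and $z=\lceil2q\ell\rceil$ in \eqref{N2}. Then $\int h_xg=G(x)$ and $\cE_x=4T.$ Using also $|G|\lesssim v,$ we obtain
\begin{equation}
\label{single}
\Bigl(\frac1{|I|}\int_I|G|^z\Bigr)^{1/z}\lesssim\min\{v,\ b+b^2/v\}\leq2b.
\end{equation}
Let $F(a)$ be the Lebesgue measure of $\{x\in I:|G(x)|>a\},$ and let $a_0$ be the least $a\geq0$ with $F(a)\leq Y^{-4q}.$ Clearly $a_0\leq A.$ Since $|I|\leq6Y$ and $z\geq\log Y,$ Markov's inequality and \eqref{single} give $a_0\lesssim b.$ Set $G'=G1_{I\cap\{|G|\leq a_0\}}$ and $G''=G-G'.$ The second bound in \eqref{block} is then immediate. By H\"older's inequality and \eqref{single},
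\begin{equation*}
\|G''1_I\|_q\leq Y^{-2}\|G1_I\|_{2q}\lesssim Y^{-2}R^{1/(2q)}b\lesssim Y^{-1}n^{-s}.
\end{equation*}
As $\chi_Rg$ is supported in $[-2R,2R]$ and $k_1$ is a Schwartz function, $\|G1_{I^c}\|_q$ is bounded by a multiple of any fixed negative power of $RT=YT_0.$ This proves the first bound.

For the third bound fix $0<a<a_0.$ Let $B$ be whichever of the sets $I\cap\{G>a\}$ and $I\cap\{G<-a\}$ has larger measure. Then $|B|\geq F(a)/2\geq Y^{-4q}/2.$ Take
\begin{equation*}
m=\lceil4A^2/a^2\rceil,\qquad y=|B|T/m,\qquad d=\lceil16m\log(e+y)\rceil,\qquad z=\lceil d\ell\rceil,
\end{equation*}
and note that $m\asymp A^2/a^2.$ For every $\mathbf x\in B^d,$
\begin{equation*}
\Bigl|\frac1d\sum_{j=1}^dG(x_j)-\int h_{\mathbf x}g\Bigr|=\frac1{2\pi}\Bigl|\int(S_{\mathbf x}-\tilde S_{\mathbf x})\phi_G\Bigr|\leq\frac A{\sqrt m}\leq\frac a2,
\end{equation*}
and therefore $|\int h_{\mathbf x}g|\geq a/2.$

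Now let $\mathbf x$ be uniformly distributed on $B^d,$ and let $\bar S(t)$ be the mean of $S_{\mathbf x}(t).$ Parseval's identity gives $\int|\bar S|^2=2\pi/|B|.$ Considering separately the cases $|\bar S|\geq|S_{\mathbf x}|/2$ and $|\bar S|<|S_{\mathbf x}|/2,$ we find
\begin{equation*}
|\tilde S_{\mathbf x}|^2\leq4|\bar S|^2+4|S_{\mathbf x}-\bar S|^21_{\{|S_{\mathbf x}-\bar S|\geq1/(2\sqrt m)\}}.
\end{equation*}
By Hoeffding's inequality, $|S_{\mathbf x}(t)-\bar S(t)|\geq w$ has probability at most $4e^{-dw^2/4}.$ Since $d\geq m,$ the mean of $\cE_{\mathbf x}$ is at most a constant times
\begin{equation*}
\frac1{|B|}+\frac Tme^{-d/(16m)}\leq\frac2{|B|}.
\end{equation*}
So $\cE_{\mathbf x}\lesssim1/|B|$ on a subset of $B^d$ of measure at least $|B|^d/2.$ Restrict the integral in \eqref{N2} to this subset. As $(2|I|^d/|B|^d)^{1/z}\leq2(12Y^{4q+1})^{1/\ell}\lesssim1,$ the bound $\cN_2(g)\leq1$ implies
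\begin{equation*}
a\lesssim\sqrt{\frac{vz}{n|B|}}+\frac{z\sqrt m}{n|B|}.
\end{equation*}
Because $a\sqrt m\lesssim A\lesssim v,$ we get $a^2\lesssim vz/(n|B|)$ whichever term dominates. In other words $y\lesssim(b/a)^2\log(e+y),$ and hence $y\lesssim(b/a)^2\log(e+b/a).$ Consequently
\begin{equation*}
F(a)\lesssim\frac{A^2b^2}{Ta^4}\log(e+b/a),\qquad0<a<a_0.
\end{equation*}
Inserting this in $\|G'\|_\nu^\nu\leq\nu\int_0^{a_0}a^{\nu-1}F(a)da$ and using $a_0\lesssim b$ completes the proof of \eqref{block}.

\emph{Step 5: summation.} Let $\bar R$ and $\bar T$ be the largest values occurring in a block. Then
\begin{equation*}
g=k_{T_0}*g+(g-k_{\bar T}*g)+(k_{\bar T}-k_{T_0})*\bigl((1-\psi(\cdot/\bar R))g\bigr)+\sum_{R,T}G_{R,T}.
\end{equation*}
The first term has $L_q$ norm at most $n^{-s}.$ The second is $O(n^{-1})$ in $L_\infty$ and $O(1)$ in $L_1,$ hence $O(n^{-3/4})$ in $L_q.$ The third is $O(\bar R^{-2/q})=O(n^{-2})$ in $L_q.$ The parts $G''_{R,T}$ contribute $O(n^{-s})$ in total. It remains to sum the $G'_{R,T}.$

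If $q<4\beta+4,$ then \eqref{block} with $\nu=q$ gives
\begin{equation*}
\|G'_{R,T}\|_q^q\lesssim n^{-sq}(T/T_0)^{q/2-2\beta-2}(v\ell)^{q/2-1}.
\end{equation*}
The $q$th roots sum to $O(n^{-s}),$ as required.

Now let $q\geq4\beta+4.$ Put
\begin{equation*}
\nu=4+2\beta,\qquad T_*=(n/\log n)^{1/(2\beta+1)},\qquad b_T=T_*^{-\beta}(T/T_*)^{1/2}.
\end{equation*}
Then $r_{n,q}^q=T_*^{-\beta q-1},$ and $b\lesssim\sqrt v\,b_T$ because $\ell\lesssim\log n.$ Fix $R$ and write $\|G_{R,T}\|_A=\alpha_TT^{-\beta}.$ We have $\sum_T\alpha_T\lesssim\|\chi_Rg\|_*\lesssim1,$ and
\begin{equation}
\label{nubound}
\|G'_{R,T}\|_\nu^\nu\lesssim v\alpha_T^2T^{-2\beta-1}b_T^{\nu-2}.
\end{equation}
For $T>T_*$ combine this with $\|G'_{R,T}\|_\infty\lesssim T^{-\beta}$ to get
\begin{equation*}
\|G'_{R,T}\|_q^q\lesssim v\,r_{n,q}^q(T/T_*)^{-\beta(q-\nu+1)}.
\end{equation*}
These terms contribute $O(v^{1/q}r_{n,q}).$ For the remaining terms let $M(x)=\sum_{T\leq T_*}b_T^{q-\nu}|G'_{R,T}(x)|^\nu.$ Then $|G'_{R,T}|\lesssim\min\{b_T,\,M^{1/\nu}b_T^{1-q/\nu}\}$ for $T\leq T_*.$ Splitting the sum at $b_T=M^{1/q}$ gives two geometric series, so $\sum_{T\leq T_*}|G'_{R,T}|\lesssim M^{1/q}$ pointwise. By \eqref{nubound},
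\begin{equation*}
\Bigl\|\sum_{T\leq T_*}G'_{R,T}\Bigr\|_q^q\lesssim\int M\lesssim v\,r_{n,q}^q\sum_{T\leq T_*}\alpha_T^2(T/T_*)^{q/2-2\beta-2}\lesssim v\,r_{n,q}^q.
\end{equation*}
This includes the boundary case $q=4\beta+4.$ Since $v^{1/q}=R^{-c/q}$ is summable over dyadic $R,$ the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
By \eqref{wlog}, $\tau$ is bounded by a power of $n,$ and it suffices to bound the risk by a multiple of $\tau^{-2\kappa_q}.$ If $\tau\leq n^\eta,$ this follows from Lemma \ref{lem-fourier}. So assume $\tau>n^\eta.$ Since $1/2-s=3\eta,$
\begin{equation}
\label{epsn}
\epsilon_n:=n^{2\eta-1/2}+\tau^{-\beta-1}\lesssim n^{-\eta}\tau^{-\kappa_q}.
\end{equation}
Also $\Sigma\log n\asymp\tau^{-1}(\log n)^{3/2}$ and $\kappa_q<\beta+1/q,$ so that
\begin{equation}
\label{deltan}
\delta\leq1,\qquad\delta^{\beta+1/q}\lesssim\tau^{-\kappa_q}+r_{n,q}\lesssim\tau^{-\kappa_q}.
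\end{equation}

Let $\theta$ be the true triplet and write $\theta'=\hat\theta.$ We work on the event that $\theta\in\cC_n$ and that every increment without jumps lies within $\delta$ of $\gamma.$ Its complement has probability $O(n^{-1})$ and contributes $O(n^{-1})$ to the risk.

Let $U_n$ be the part of $P_n$ formed by the increments with jumps. Let $Z-1$ be the value of $D(\theta)$ computed with $U_n$ in place of $P_n.$ On our event $D(\theta)=Z-1,$ and so $D(\theta')\leq Z.$ We have $\|u_\theta\|_*\lesssim1,$ because $|\phi_{u_\theta}|\leq|\phi_\rho|$ and $p\geq2.$ At most five indices $j$ enter $D(\theta),$ and the variance of $U_n(B_{j,i})$ is $\lesssim\delta/n\leq\delta^{2\beta+2}.$ Hence Theorem \ref{thm-norm}(i) gives $\ex Z^2\lesssim1.$

\emph{Step 1: the densities of the increments.} Put $g=u_\theta-u_{\theta'},$ so that $\|g\|_*\lesssim1.$ By \eqref{par} with $T=\tau$ we have $|\gamma-\gamma'|\leq\delta.$ Thus some index $j$ enters both $D(\theta)$ and $D(\theta'),$ and for this index
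\begin{equation*}
\cN((1-\zeta_j)g)\leq2Z,\qquad\Bigl|\int_{B_{j,i}}g\Bigr|\leq2Z\delta^{\beta+1},\quad1\leq i\leq l.
\end{equation*}
Split $g=g_1+g_2$ with $g_1=k_{1/\delta}*g.$ Then $\|g_2\|_A\lesssim\delta^\beta$ and $\|g_1^{(l)}\|_\infty\lesssim\delta^{\beta-l}.$ The Taylor polynomial of $g_1$ at $j\delta$ of degree $l-1$ therefore has integral $O(Z\delta^{\beta+1})$ over each $B_{j,i}.$ These $l$ integrals determine a polynomial of degree less than $l.$ Rescaling by $\delta$ and using equivalence of norms, we get $|g_1^{(i)}|\lesssim Z\delta^{\beta-i}$ on the support of $\zeta_j$ for $0\leq i\leq l.$ It follows that
\begin{equation*}
\|\zeta_jg\|_q\lesssim Z\delta^{\beta+1/q},\qquad|\phi_{\zeta_jg_1}(t)|\lesssim Z\delta^{\beta+1}(1+\delta|t|)^{-l}.
\end{equation*}
From $(1+|t+t'|)^\beta\lesssim(1+|t|)^\beta+|t'|^\beta$ we also get
\begin{equation*}
\int(1+|t|)^\beta|\phi_{\zeta_jg_2}(t)|dt\lesssim\|\zeta_j\|_A\|g\|_*+\|g_2\|_A\int|t|^\beta|\phi_{\zeta_j}(t)|dt\lesssim1.
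\end{equation*}
As $l>\beta+1,$ we conclude that $\|\zeta_jg\|_*\lesssim Z.$ Apply Theorem \ref{thm-norm}(ii) to $(1-\zeta_j)g$ and use \eqref{deltan}. This gives
\begin{equation}
\label{gbound}
\|g\|_q\lesssim Z(r_{n,q}+\delta^{\beta+1/q})\lesssim Z\tau^{-\kappa_q}.
\end{equation}

\emph{Step 2: the L\'evy densities.} Put $\tau_1=1/\Sigma\asymp\tau/\sqrt{\log n},$ and split $\Delta=\rho-\rho'$ as
\begin{equation*}
\Delta=k_{\tau_1}*\Delta+(k_\tau-k_{\tau_1})*\Delta+(\Delta-k_\tau*\Delta)=\Delta_1+\Delta_2+\Delta_3.
\end{equation*}
Each piece satisfies $\int|x|^p|\Delta_i(x)|dx\lesssim1.$ Since $\|\Delta_3\|_A\lesssim\tau^{-\beta},$ Lemma \ref{lem-moment} gives $\|\Delta_3\|_q\lesssim\tau^{-\kappa_q}.$

Next, $\|\Delta_2\|_A\lesssim\tau_1^{-\beta},$ and $\|\phi_{\Delta_2}\|_\infty\lesssim\epsilon_n$ by \eqref{par}. For $\nu=\max\{q,2\},$ therefore,
\begin{equation*}
\|\Delta_2\|_\nu^\nu\leq\|\Delta_2\|_\infty^{\nu-2}\|\Delta_2\|_2^2\lesssim\tau_1^{-\beta(\nu-1)}\epsilon_n\lesssim\tau^{-\beta(\nu-1)-\kappa_1}=\tau^{-\nu\kappa_\nu}.
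\end{equation*}
Here we used $\kappa_q\geq\kappa_1,$ and the factor $n^{-\eta}$ in \eqref{epsn} absorbed the power of $\log n.$ Lemma \ref{lem-moment} gives $\|\Delta_2\|_q\lesssim\tau^{-\kappa_q}.$

For $\Delta_1,$ let $V_\rho=\sum_{i\geq1}\rho^{*i}/i!,$ so that $\phi_{V_\rho}=e^{\phi_\rho}-1$ and $\|V_\rho\|_q\lesssim1.$ By \eqref{utheta},
\begin{equation*}
\phi_{V_\rho}-\phi_{V_{\rho'}}=\phi_g/E_\theta+(E_{\theta'}/E_\theta-1)\phi_{V_{\rho'}}.
\end{equation*}
Apply \eqref{carlson} with $R=1/\tau_1.$ Since $\sigma\tau_1\leq1,$ and since the factor $e^{-i\gamma t}$ only causes a translation, $\psi(\cdot/\tau_1)/E_\theta$ is the Fourier transform of a function with $L_1$ norm $O(1).$ By \eqref{par}, $\psi(\cdot/\tau_1)(E_{\theta'}/E_\theta-1)$ is the transform of a function with $L_1$ norm $O(\epsilon_n).$ Hence
\begin{equation*}
\|k_{\tau_1}*(V_\rho-V_{\rho'})\|_q\lesssim\|g\|_q+\epsilon_n.
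\end{equation*}
Finally, $\|\Delta\|_1\leq1$ for large $n$ by \eqref{crude}, and
\begin{equation*}
\phi_\Delta=(\phi_{V_\rho}-\phi_{V_{\rho'}})\,e^{-\phi_{\rho'}}\,\frac{\phi_\Delta}{e^{\phi_\Delta}-1}.
\end{equation*}
The power series of $w/(e^w-1)$ has radius of convergence $2\pi,$ so the last two factors are Fourier transforms of measures with total variation $O(1).$ By \eqref{gbound} and \eqref{epsn}, $\|\Delta_1\|_q\lesssim Z\tau^{-\kappa_q}.$ Thus $\|\Delta\|_q\lesssim Z\tau^{-\kappa_q},$ and the theorem follows from $\ex Z^2\lesssim1.$
\end{proof}

For the lower bounds we may take $f_0$ in Condition \ref{cndslack} to be symmetric, because symmetrisation increases neither integral. Put $\rho_0=\Lambda f_0/2.$ There is an $\epsilon_0>0$ such that $\rho_0+g$ satisfies Condition \ref{cndrho} whenever it is nonnegative and
\begin{equation}
\label{room}
\int(1+|x|^p)|g(x)|dx+\int|t|^\beta|\phi_g(t)|dt\leq\epsilon_0.
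\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-log}]
Let $H=k_{1/4}^2.$ This is a nonnegative even Schwartz function with $H(0)>0,$ and $\phi_H$ is supported in $[-1,1].$ For $\omega\geq2$ put $R=\omega^{\beta/(p+1)}$ and
\begin{equation}
\label{example}
\rho_\pm(x)=\rho_0(x)+\epsilon\,\omega^{-\beta}H(x/R)(1\pm\cos\omega x).
\end{equation}
Both functions are nonnegative and symmetric. For $g=\rho_\pm-\rho_0$ the left-hand side of \eqref{room} is $\lesssim\epsilon\,\omega^{-\beta}(R^{p+1}+\omega^\beta)=2\epsilon.$ So Condition \ref{cndrho} holds for a small $\epsilon$ that does not depend on $\omega.$ The difference $\Delta=\rho_+-\rho_-$ satisfies
\begin{equation}
\label{sep}
\|\Delta\|_q\gtrsim\omega^{-\beta}R^{1/q}=\omega^{-\kappa_q},
\end{equation}
and its Fourier transform is
\begin{equation*}
\phi_\Delta(t)=\epsilon\,\omega^{-\beta}R\,\{\phi_H(R(t-\omega))+\phi_H(R(t+\omega))\}.
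\end{equation*}
This vanishes unless $\omega-1\leq|t|\leq\omega+1.$ In particular $\rho_+$ and $\rho_-$ have the same intensity $\lambda.$

Take $\omega=2+2\sqrt{\log n}/\Sigma$ and $\theta_\pm=(0,\Sigma^2,\rho_\pm).$ Then
\begin{equation*}
\phi_{\theta_+}(t)-\phi_{\theta_-}(t)=\phi_\Delta(t)e^{-\Sigma^2t^2/2}\int_0^1\exp\bigl(\phi_{y\rho_++(1-y)\rho_-}(t)-\lambda\bigr)dy.
\end{equation*}
The integral is the characteristic function of a mixture of compound Poisson laws. Hence the total variation distance between the two laws of $X_1$ is at most the $L_1$ norm of the function with transform $\phi_\Delta(t)e^{-\Sigma^2t^2/2}.$ On the support of $\phi_\Delta$ we have $e^{-\Sigma^2t^2/2}\leq n^{-2}$ and $\Sigma^2|t|\lesssim\sqrt{\log n}.$ By \eqref{carlson} that norm is
\begin{equation*}
\lesssim\omega^{-\beta}R\,n^{-2}\sqrt{\log n}\leq n^{-2}\sqrt{\log n}.
\end{equation*}
The distance between the two laws of the whole sample therefore tends to zero, uniformly in $\Sigma.$ Le Cam's two-point bound, Theorem 2.2 in \cite{tsyb}, and \eqref{sep} complete the proof.
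\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-poly}]
All hypotheses have $\gamma=0$ and $\sigma=\Sigma.$ The sample is a function of the Poisson point process of jumps on $[0,n]$ and an independent Brownian motion. So the Kullback--Leibler divergence of its law under $\rho_0+g$ from its law under $\rho_0$ is at most $n\int g^2/\rho_0.$ We use Theorem 2.5 in \cite{tsyb}: if $M+1\geq3$ hypotheses are pairwise at distance at least $2r,$ and their divergences from one of them are at most $(\log M)/10,$ then the minimax squared risk is $\gtrsim r^2.$

The continuous function $\rho_0$ is bounded away from zero on some bounded interval $J.$ Let $H\neq0$ be smooth and supported in $(0,1).$ For large $T,$ the number of integers $j$ for which $H(T\cdot-j)$ is supported in $J$ is of order $T.$ If $g$ is $a$ times a sum of $m$ distinct such functions, the Cauchy--Schwarz inequality gives
\begin{equation*}
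\int|t|^\beta|\phi_g(t)|dt\lesssim T^{\beta+1/2}\bigl(\|g\|_2+T^{-l}\|g^{(l)}\|_2\bigr)\lesssim aT^\beta\sqrt m.
\end{equation*}

First take $T=n^{1/(2\beta+2)}$ and $a=\epsilon T^{-\beta-1/2}=\epsilon n^{-s}.$ The Varshamov--Gilbert bound provides sums $g_0=0,g_1,\ldots,g_M$ with $\log M\gtrsim T$ and pairwise $L_q$ distances $\gtrsim a.$ The divergences are $\lesssim na^2=\epsilon^2T.$

Next take $T=(n/\log n)^{1/(2\beta+1)}$ and $a=\epsilon T^{-\beta},$ and use $g=0$ together with all single terms. Now $\log M\gtrsim\log n,$ the distances are $\gtrsim aT^{-1/q},$ and the divergences are $\lesssim na^2/T=\epsilon^2\log n.$

In both cases, for small $\epsilon$ and large $n,$ the functions $\rho_0+g$ are nonnegative and \eqref{room} holds. The two families give the two expressions in the definition of $r_{n,q}.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cut}]
Write $T=1/h_n$ and take \eqref{example} with $\omega=T+2.$ The transform of $\rho_+-\rho_-$ is supported where $\phi_{\tilde\rho_n}$ vanishes. By \eqref{sep} and Parseval's identity, the MISE at one of the triplets $(0,0,\rho_\pm)$ is $\gtrsim(T+2)^{-2\kappa_2}.$ Passing to subsequences, we may therefore assume that $T\to\infty.$

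Let $\theta=(0,0,\rho_0)$ and $(c_0,\ldots,c_3)=(1,-3,3,-1).$ For $t\in[T/2,5T/8]$ put $t_j=t+jT/8.$ Third differences annihilate quadratic polynomials, so
\begin{equation*}
Z_n(t):=\sum_{j=0}^3c_j\Re(\phi_{\tilde\rho_n}-\phi_{\rho_0})(t_j)=\sum_{j=0}^3c_j\log\Bigl|\frac{\phi_{emp}(t_j)}{\phi_\theta(t_j)}\Bigr|,
\end{equation*}
except on an event of vanishing probability on which the truncation acts. Along any sequence of such $t$ we have $\phi_\theta(t_j)\to e^{-\lambda}.$ Hence $\sqrt nZ_n(t)$ equals $e^\lambda\sqrt n\sum_jc_j\Re(\phi_{emp}-\phi_\theta)(t_j)+o_{\pr}(1).$ The function $\sum_jc_j\cos(t_jx)$ is bounded and vanishes at $x=0.$ By the Riemann--Lebesgue lemma, its variance under the law of $X_1$ tends to $10(1-e^{-\lambda}).$ So $\sqrt nZ_n(t)$ has a nondegenerate normal limit, and $\ex Z_n(t)^2\gtrsim1/n$ uniformly in $t.$ Integration over $t$ shows that the MISE at $\theta$ is $\gtrsim T/n.$ Finally, $\max\{T^{-2\kappa_2},T/n\}\geq n^{-2\kappa_2/(2\kappa_2+1)}.$
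\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[Belomestny and Rei{\ss}(2015)]{belomestny}
D.~Belomestny and M.~Rei{\ss}. Estimation and calibration of L\'evy models via Fourier methods. In \emph{L\'evy Matters IV}, Lecture Notes in Math. 2128. Springer, 2015.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Coca(2018)]{coca}
A.~J. Coca. Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849, 2018.

\bibitem[Croot and Sisask(2010)]{croot}
E.~Croot and O.~Sisask. A probabilistic technique for finding almost-periods of convolutions. \emph{Geom. Funct. Anal.}, 20:1367--1396, 2010.

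\bibitem[Donoho and Johnstone(1998)]{dj}
D.~L. Donoho and I.~M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26:879--921, 1998.

\bibitem[Donoho et~al.(1996)]{djkp}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24:508--539, 1996.

\bibitem[Donoho et~al.(1990)]{dlm}
D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18:1416--1437, 1990.

\bibitem[Duval and Kappus(2018)]{duval}
C.~Duval and J.~Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104, 2018.

\bibitem[van Es et~al.(2007)]{vanes}
B.~van Es, S.~Gugushvili and P.~Spreij. A kernel type nonparametric density estimator for decompounding. \emph{Bernoulli}, 13:672--694, 2007.

\bibitem[Fan(1991)]{fan}
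J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem[Goldenshluger and Lepski(2014)]{goldenshluger}
A.~Goldenshluger and O.~Lepski. On adaptive minimax density estimation on $\mathbb{R}^d.$ \emph{Probab. Theory Related Fields}, 159:479--543, 2014.

\bibitem[Gugushvili(2009)]{gug09}
S.~Gugushvili. Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process. \emph{J. Nonparametr. Stat.}, 21:321--343, 2009. arXiv:0807.3469.

\bibitem[Gugushvili(2012)]{gug12}
S.~Gugushvili. Nonparametric inference for discretely sampled L\'evy processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48:282--307, 2012.

\bibitem[Juditsky and Lambert-Lacroix(2004)]{juditsky}
A.~Juditsky and S.~Lambert-Lacroix. On minimax density estimation on $\mathbb{R}.$ \emph{Bernoulli}, 10:187--220, 2004.

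\bibitem[Nemirovski(2000)]{nemirovski}
A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer, 2000.

\bibitem[Neumann and Rei{\ss}(2009)]{reiss}
M.~H. Neumann and M.~Rei{\ss}. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli}, 15:223--248, 2009.

\bibitem[Tsybakov(2009)]{tsyb}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
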